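# A ONE-STEP PROOF OF A CORRECTED VARIATIONAL PRINCIPLE FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Georgiev stated a parametric principle of Borwein–Preiss type for monotone variational inequalities on a convex, weakly compact subset $Y$ of a Gâteaux smooth Banach space. We show that one of its assertions, the continuity of the solution, does not follow from the assumed weak\*-continuity in the parameter. We prove all its conclusions, with the same constants and the same form of perturbation, when the continuity in the parameter is uniform over the test points in $Y$. The parameter space may be any topological space.

The proof solves a single regularized inequality. It uses no iteration, selection lemma or partition of unity. For separable $Y$ it rests on the classical existence theorem and elementary properties of the duality mapping. This case includes every $Y$ on which the original statement can hold. For non-separable $Y$ we also use Troyanski's renorming theorem, which a short iteration replaces when the parameter space is paracompact.

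2020 *Mathematics Subject Classification*: 49J40, 47J20.

*Key words*: variational inequalities, monotone operators, variational principles, duality mapping, regularization.

**1. Preliminaries.** The smooth variational principle of Borwein and Preiss [1] produces an exact minimizer near an approximate one, at the price of adding a series of powers of distances. For convex functions depending on a parameter, versions with a continuous minimizer are due to Georgiev [5], Veselý [13], and Deville and Procházka [4]. Without convexity, Topalova and Zlateva [11] obtain continuity on a residual set of parameters. Georgiev carried the principle over to monotone variational inequalities in [6] and [7], and the main result of [7] is our subject.

Throughout, $E$ is a real Banach space with a Gâteaux differentiable norm, $Y\subset E$ is non-empty, convex and weakly compact, and $d=\operatorname{diam}Y$. Unless stated otherwise, $Y$ carries the norm topology. An operator $T:Y\to E^*$ is *monotone* if $\langle T(w)-T(u),w-u\rangle\ge0$ for all $u,w\in Y$. The *Stampacchia* and *Minty variational inequalities* ask, respectively, for $z\in Y$ with

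$$\langle T(z),z-y\rangle\le0\quad\forall y\in Y,\tag{1}$$

$$\langle T(y),z-y\rangle\le0\quad\forall y\in Y.\tag{2}$$

For monotone $T$, (1) implies (2). As in [7], we use the classical existence theorem ([8], Ch. III, Theorem 1.4): *if $T$ is monotone, and weak\*-continuous on the intersections of $Y$ with finite dimensional subspaces, then (1) has a solution.*

Reflexivity is not needed here. The weakly closed sets $\{z\in Y:\langle T(y),z-y\rangle\le0\}$, $y\in Y$, have the finite intersection property, by the finite dimensional case and monotonicity. A common point $z$ solves (2). Replacing $y$ by $z+s(y-z)$, dividing by $s$ and letting $s\downarrow0$ gives (1).

Now let $A:X\times Y\to E^*$ depend on a parameter $x\in X$. Theorem 2 of [7] assumes that $X$ is paracompact and that

$$A(\cdot,z):X\to E^*\ \text{ is weak}^*\text{-continuous for every }z\in Y.\tag{3}$$

**With assumption (3) that theorem is false.** We show in Section 4 that it fails on every $Y$ which is not norm compact, and on some which are. The error is in the proof of Lemma 1 of [7], where a point that nearly attains a supremum over $Y$ is treated as independent of the parameter. The property actually used there is

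$$\lim_{x\to\bar x}\ \sup_{y\in Y}\,\langle A(x,z)-A(\bar x,z),z-y\rangle=0\qquad\forall\bar x\in X,\ \forall z\in Y.\tag{4}$$

It holds if each $A(\cdot,z)$ is norm continuous, and in particular under the equi-continuity assumed in [6]. It follows from (3) if, for instance, $Y$ is norm compact and $X$ is metrizable.

Our aim is a short proof of the principle with (4) in place of (3). No other restriction is added, and paracompactness is dropped.

The proof in [7] constructs continuous approximate solutions by partitions of unity and applies this construction infinitely often. It then proves a Cauchy estimate and passes to the limit. The iteration produces centres for the perturbation which converge to the solution. We observe that this convergence can be arranged *after* the inequality has been solved. Since $\nabla\|\cdot\|^p$ is positively homogeneous, moving a centre towards the solution has the same effect at the solution as decreasing its weight. So we may first spread the centres over $Y$, which makes the solution stable, and then contract them.

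The other ingredients are known. Regularization by a duality mapping is the Browder–Tikhonov method (see [2]). Detecting convergence by countably many distances is familiar from Kadec-type renormings ([3], Ch. II). For non-separable $Y$ we use proximal mappings in the sense of Moreau [9]. The supplementary argument in Section 5 follows the scheme of [1], [5] and [7].

**2. Monotone operators which detect convergence.** Fix $p>1$ and let $J=\nabla\|\cdot\|^p$, so that $J(0)=0$. As the Gâteaux derivative of a continuous convex function, $J$ is norm-to-weak\* continuous ([10], Proposition 2.8). For $a\in E$ and $t>0$,

$$\langle J(a),a\rangle=p\|a\|^p,\qquad\|J(a)\|=p\|a\|^{p-1},\qquad J(ta)=t^{p-1}J(a).\tag{5}$$

The first two identities give the standard inequality

$$\langle J(a)-J(b),a-b\rangle\ge p\big(\|a\|^{p-1}-\|b\|^{p-1}\big)\big(\|a\|-\|b\|\big)\ge0.\tag{6}$$

**Lemma 1.** *There are continuous mappings $r_n:Y\to Y$, $n\ge1$, such that the operators $R_n(y)=J(y-r_n(y))$ are monotone, and a net $(w_i)$ in $Y$ converges to $u\in Y$ whenever*

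$$\lim_i\,\langle R_n(w_i)-R_n(u),w_i-u\rangle=0\quad\forall n\ge1.\tag{7}$$

**Proof.** *Case 1: $Y$ is separable.* Take a dense sequence $(z_n)$ in $Y$ and let $r_n$ be the constant $z_n$. By (6), $R_n$ is monotone, and (7) forces $\|w_i-z_n\|\to\|u-z_n\|$. Hence $\limsup_i\|w_i-u\|\le2\inf_n\|u-z_n\|=0$.

*Case 2: $Y$ is arbitrary.* Troyanski's theorem [12] says that the closed linear span of a weakly compact set has an equivalent locally uniformly rotund norm $|\cdot|$. This means that, for each fixed $a$,

$$\Delta(a,b):=|a|^2+|b|^2-2\Big|\frac{a+b}2\Big|^2\to0\quad\text{implies}\quad b\to a.$$

Take such a norm on the closed span of $Y$, and note that $\Delta\ge0$. By weak compactness, the continuous convex function $z\mapsto\|y-z\|^p+|z|^2/n$ has a minimizer $r_n(y)$ on $Y$. Comparison with $z=y$ gives $\|y-r_n(y)\|^p\le M/n$, where $M=\sup_{z\in Y}|z|^2$.

For $u,w\in Y$ put $a=r_n(u)$, $b=r_n(w)$ and $m=(a+b)/2$. The first-order conditions at $a$ and $b$ in the direction of $m$, with the convexity of $|\cdot|^2$, give

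$$\langle R_n(u),m-a\rangle\le\frac{|m|^2-|a|^2}n,\qquad\langle R_n(w),m-b\rangle\le\frac{|m|^2-|b|^2}n.$$

Using first (6) for $w-b$ and $u-a$, and then the sum of these inequalities, we get

$$\langle R_n(w)-R_n(u),w-u\rangle\ge\langle R_n(w)-R_n(u),b-a\rangle\ge\frac2n\,\Delta\big(r_n(u),r_n(w)\big).\tag{8}$$

So $R_n$ is monotone. The left side of (8) is at most $2pd^{p-1}\|w-u\|$, so $r_n$ is continuous. Finally, (7) and (8) give $r_n(w_i)\to r_n(u)$. Hence $\limsup_i\|w_i-u\|\le2(M/n)^{1/p}$ for every $n$. $\square$

**3. Main result.** The following is the corrected form of Theorem 2 of [7]. Only its last sentence involves the dependence of $A$ on the parameter.

**Theorem 2.** *Let $X$ be a topological space, and let $Y$ be a non-empty, convex, weakly compact subset of a Banach space $E$ with a Gâteaux differentiable norm. Let $A:X\times Y\to E^*$ be such that each $A(x,\cdot)$ is monotone and weak\*-continuous on the finite dimensional subspaces. Let $\varepsilon>0$, and let a continuous mapping $y_0:X\to Y$ satisfy*

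$$\langle A(x,y),y_0(x)-y\rangle\le\varepsilon\quad\forall x\in X,\ \forall y\in Y.\tag{9}$$

*Fix $\lambda>0$, $p>1$, and any positive numbers $\mu_n$ with $\sum_{n\ge0}\mu_n=1$ and $p\mu_0>1$.*

*Then there are mappings $v,y_1,y_2,\ldots:X\to Y$, with $y_n\to v$ uniformly on $X$, such that, writing*

$$\Gamma(x,y)=\sum_{n=0}^\infty\mu_n\nabla_y\|y-y_n(x)\|^p,$$

*we have for all $x\in X$ and $y\in Y$*

$$\Big\langle\Big(A+\frac\varepsilon{\lambda^p}\Gamma\Big)(x,y),\,v(x)-y\Big\rangle\le0,\tag{10}$$

$$\Big\langle\Big(A+\frac\varepsilon{\lambda^p}\Gamma\Big)(x,v(x)),\,v(x)-y\Big\rangle\le0,\tag{11}$$

$$\langle A(x,v(x)),v(x)-y\rangle\le\frac{\varepsilon p}\lambda\operatorname{diam}Y,\tag{12}$$

$$\|v(x)-y_0(x)\|\le\lambda.\tag{13}$$

*If $A$ satisfies (4), then $v$ and all $y_n$ can be taken continuous.*

**Proof.** Put $c=\varepsilon/\lambda^p$. For the four inequalities it is enough to obtain (11) and

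$$\|v(x)-y_n(x)\|\le\lambda\quad\forall x\in X,\ \forall n\ge0.\tag{14}$$

Indeed, (11) implies (10) by monotonicity, and (14) contains (13). Moreover, (14) and (5) give $c\|\Gamma(x,v(x))\|\le\varepsilon p/\lambda$, so (11) implies (12).

*Step 1: the solution.* Choose $t\in(0,1)$ so small that

$$td\le\lambda,\qquad pd^pt^{p-1}\le(p\mu_0-1)\lambda^p.\tag{15}$$

Put $\alpha_n=\mu_nt^{n(p-1)}$, so that $\sum_{n\ge1}\alpha_n\le t^{p-1}$. With $R_n$ from Lemma 1, define

$$T(x,y)=A(x,y)+c\mu_0J(y-y_0(x))+c\sum_{n\ge1}\alpha_nR_n(y).$$

The series converges uniformly, since $\|R_n(y)\|\le pd^{p-1}$. Thus $T(x,\cdot)$ is monotone and weak\*-continuous on the finite dimensional subspaces. For each $x$, the existence theorem gives $v(x)\in Y$ with

$$\langle T(x,v(x)),v(x)-y\rangle\le0\quad\forall y\in Y.\tag{16}$$

Take $y=y_0(x)$ in (16) and $y=v(x)$ in (9). With (5) and (15), we obtain

$$p\mu_0\|v(x)-y_0(x)\|^p\le\frac1c\langle A(x,v(x)),y_0(x)-v(x)\rangle+pd^pt^{p-1}\le\lambda^p+pd^pt^{p-1}\le p\mu_0\lambda^p.$$

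This is (14) for $n=0$.

*Step 2: the centres.* For $n\ge1$ define

$$y_n(x)=(1-t^n)\,v(x)+t^n\,r_n(v(x))\in Y.$$

Then $\|y_n(x)-v(x)\|\le t^nd\le\lambda$, which proves (14) and the uniform convergence. By the homogeneity of $J$,

$$\mu_nJ\big(v(x)-y_n(x)\big)=\alpha_nR_n(v(x)).$$

Therefore $(A+c\Gamma)(x,v(x))=T(x,v(x))$, and (16) is (11).

*Step 3: continuity.* Assume (4) and fix $\bar x\in X$. For $x\in X$ write $u=v(\bar x)$, $w=v(x)$ and $h=y_0(x)-y_0(\bar x)$. Adding (16) at $(x,y)=(x,u)$ and at $(x,y)=(\bar x,w)$ gives

$$\langle T(x,w)-T(\bar x,u),w-u\rangle\le0.$$

By the monotonicity of $A(x,\cdot)$,

$$\langle A(x,w)-A(\bar x,u),w-u\rangle\ge\langle A(x,u)-A(\bar x,u),w-u\rangle.$$

By the monotonicity of $J$, the functional $g=J(w-y_0(x))-J(u-y_0(\bar x))$ satisfies

$$\langle g,w-u\rangle\ge\langle g,h\rangle\ge-2pd^{p-1}\|h\|.$$

These three inequalities yield

$$c\sum_{n\ge1}\alpha_n\langle R_n(w)-R_n(u),w-u\rangle\le\sup_{y\in Y}\langle A(x,u)-A(\bar x,u),u-y\rangle+2cpd^{p-1}\|h\|.$$

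The right side tends to $0$ as $x\to\bar x$. The terms on the left are non-negative, so each of them tends to $0$. By Lemma 1, $v(x)\to v(\bar x)$. Thus $v$ is continuous, and so is every $y_n$. $\square$

**4. The continuity assumption.** We first list cases in which the original assumption (3) suffices. Recall that $X$ is a *$k$-space* if its topology is determined by its compact subsets. First countable spaces and locally compact spaces are examples.

**Corollary 3.** *In Theorem 2, condition (4) can be replaced by (3) in each of the following cases:*

(a) *$Y$ is finite dimensional;*

(b) *$Y$ is norm compact and each $A(\cdot,z)$ is locally bounded;*

(c) *$Y$ is norm compact and $X$ is a $k$-space.*

**Proof.** We check that (3) implies (4). Weak\* convergence is uniform on bounded finite dimensional sets, which gives (a). For bounded nets it is uniform on norm compact sets, which gives (b). In case (c), $A(\cdot,z)$ is bounded on each compact subset of $X$, by the uniform boundedness principle. So the supremum in (4) is a continuous function of $x$ on each compact subset, and hence on $X$. It vanishes at $\bar x$. $\square$

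The compactness of $Y$ in this corollary is necessary.

**Proposition 4.** *If, for given $E$ and $Y$, Theorem 2 holds with (3) in place of (4) for all compact Hausdorff spaces $X$, then $Y$ is norm compact.*

**Proof.** Let $X$ be the closed unit ball of $E^*$ with the weak\* topology, and let $A(x,y)=x$. Then (3) holds, and any constant $y_0$ satisfies (9) strictly with $\varepsilon=d+1$.

Given $\delta>0$, (12) with a large $\lambda$ provides a continuous $v$ such that $\langle x,v(x)-y\rangle\le\delta$ on $X\times Y$. The closed convex hull $K$ of the compact set $v(X)$ is norm compact. By the Hahn–Banach theorem, for every $y\in Y$,

$$\operatorname{dist}(y,K)=\sup_{x\in X}\,\min_{z\in K}\,\langle x,z-y\rangle\le\delta.$$

Since $\delta$ is arbitrary, the closed set $Y$ is totally bounded. $\square$

In particular, Case 1 of Lemma 1 already covers every $Y$ on which the statement in [7] can hold. Here are two explicit counterexamples to that statement.

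**Example 5.** Let $E=E^*=\ell_2$, with unit vectors $e_k$. In both examples $X\subset\ell_2$ has the weak topology, $A(x,y)=x$, $y_0=0$ and $\varepsilon=p=d=2$. All assumptions of Theorem 2 of [7] are satisfied.

(a) Let $Y$ be the closed unit ball, and let $X=\{0,e_1,e_2,\ldots\}$, a convergent sequence with its limit. For $\lambda=16$ and $y=-e_k$, (12) gives $\langle e_k,v(e_k)\rangle\le-1/2$. But continuity of $v$ at $0$ would give $\langle e_k,v(e_k)\rangle\to0$.

(b) In this example $Y$ is norm compact, and $v$ cannot even be weakly continuous. Let

$$Y=\Big\{y:\sum_kk\langle e_k,y\rangle^2\le1\Big\},\qquad X=\{e_1\}\cup\{x_k:k\ge2\},\qquad x_k=e_1+\sqrt k\,e_k.$$

The space $X$ is countable and regular, hence paracompact. For any $h_1,\ldots,h_m\in\ell_2$ we have $\liminf_kk\sum_j\langle e_k,h_j\rangle^2=0$, so every neighbourhood of $e_1$ contains some $x_k$.

The minima of $e_1$ and $x_k$ on $Y$ are $-1$ and $-\sqrt2$. For $\lambda=800$, (12) therefore gives

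$$\langle e_1,v(e_1)\rangle\le-0.99,\qquad\langle x_k,v(x_k)\rangle<-1.4.$$

If $v$ were weakly continuous, then $\langle e_1,v(x_k)\rangle<-0.98$ for some $k$. Since $v(x_k)\in Y$, this forces $\sqrt k\,|\langle e_k,v(x_k)\rangle|<0.2$. Then $\langle x_k,v(x_k)\rangle>-1.2$, a contradiction.

**Remark 6.** For some data, (4) is necessary as well as sufficient. Let $Y$ be the closed unit ball of a Hilbert space, and let $A(x,y)=a(x)$ with $\|a(x)\|\le1$. Take $y_0=0$, $\varepsilon=p=2$ and $\lambda=1/2$. By (13), $v(x)$ is an interior point of $Y$, so (11) reads

$$a(x)=16\Big(\sum_{n\ge0}\mu_ny_n(x)-v(x)\Big).$$

If $v$ and all $y_n$ are continuous, then $a$ is norm continuous, and (4) holds.

**5. Non-separable sets without renorming.** The proof of Theorem 2 is complete, and this section is not needed for it. We record that, for the paracompact parameter spaces of [7], Troyanski's theorem can be exchanged for a short iteration. We iterate on convex functions rather than their gradients, because weak\*-continuity of $J$ does not guarantee (4) for the perturbed operators.

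**Second proof of Theorem 2, for paracompact $X$ and under (4).** Put $c=\varepsilon/\lambda^p$, and choose $\rho_n>0$ with $\sum_{n\ge0}\rho_n=\lambda$ and $p\mu_0\rho_0^p>\lambda^p$. Let $\varepsilon_0=\varepsilon$, and $\varepsilon_n=c\mu_n\rho_n^p$ for $n\ge1$. Then $\varepsilon_n\to0$, and $\varepsilon_n<cp\mu_n\rho_n^p$ for all $n\ge0$.

Write $\varphi_n(x,y)=c\sum_{k<n}\mu_k\|y-y_k(x)\|^p$. We construct continuous mappings $y_n:X\to Y$ with $\|y_{n+1}(x)-y_n(x)\|\le\rho_n$ and

$$\langle A(x,y),y_n(x)-y\rangle+\varphi_n(x,y_n(x))-\varphi_n(x,y)\le\varepsilon_n\quad\forall x\in X,\ \forall y\in Y.\tag{17}$$

For $n=0$ this is (9). Suppose that $y_0,\ldots,y_n$ are given. Fix $\bar x\in X$, and let $z$ solve (1) for the operator $(A+\nabla_y\varphi_{n+1})(\bar x,\cdot)$. Test (1) with $y_n(\bar x)$, and use the convexity of $\varphi_n(\bar x,\cdot)$ and (17):

$$cp\mu_n\|z-y_n(\bar x)\|^p\le\langle A(\bar x,z),y_n(\bar x)-z\rangle+\varphi_n(\bar x,y_n(\bar x))-\varphi_n(\bar x,z)\le\varepsilon_n.$$

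Thus $\|z-y_n(\bar x)\|<\rho_n$. By (1) and convexity, we also have

$$\langle A(\bar x,z),z-y\rangle+\varphi_{n+1}(\bar x,z)-\varphi_{n+1}(\bar x,y)\le0\quad\forall y\in Y.$$

As $x\to\bar x$, the functions $\varphi_{n+1}(x,\cdot)$ converge to $\varphi_{n+1}(\bar x,\cdot)$ uniformly on $Y$. By (4) and monotonicity, all $x$ in a neighbourhood of $\bar x$ therefore satisfy $\|z-y_n(x)\|\le\rho_n$ and

$$\langle A(x,y),z-y\rangle+\varphi_{n+1}(x,z)-\varphi_{n+1}(x,y)\le\varepsilon_{n+1}\quad\forall y\in Y.$$

Both conditions are convex in $z$. Take a locally finite partition of unity $(\pi_j)$ subordinate to these neighbourhoods, with corresponding points $z_j$. Then $y_{n+1}=\sum_j\pi_jz_j$ has the required properties.

The mappings $y_n$ converge uniformly to a continuous $v$ satisfying (14). With $\varphi=\lim_n\varphi_n$, (17) becomes in the limit

$$\langle A(x,y),v(x)-y\rangle\le\varphi(x,y)-\varphi(x,v(x)).$$

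Replace $y$ by $v(x)+s(y-v(x))$, divide by $s$ and let $s\downarrow0$. The series for $\varphi$ can be differentiated termwise, since its $k$-th difference quotient is bounded in absolute value by $c\mu_kpd^p$. We obtain (11), which together with (14) gives the remaining assertions, as in Section 3. $\square$

**Open question.** *Can the mappings $r_n$ of Lemma 1 be constructed directly on a non-separable $Y$, without renorming theory?*
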